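# Correlated Multi-Armed Bandits with Bounded Pre-Images

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A correlated bandit instance consists of $K\ge2$ known reward functions $g_k:[n]\to[0,1]$ and an unknown distribution $p$ on the alphabet $[n]$. In round $t$ a hidden state $X_t\sim p$ is drawn independently of the past. The learner pulls an arm $k_t$ and sees only $g_{k_t}(X_t)$. Write $\mu_k(p)$ for the mean of arm $k$, $k^*$ for a best arm, and $\Delta_k=\mu_{k^*}(p)-\mu_k(p)$. The regret after $T$ rounds is $\mathbb E\sum_{t\le T}\Delta_{k_t}$.

The level sets of $g_k$ form a partition $\mathcal B_k$ of $[n]$ into *blocks*. A pull of arm $k$ reveals the block $B_k(X_t)$ containing $X_t$. For $f:[n]\to\mathbb R$ we write $f(B)=\sum_{x\in B}f(x)$. An instance is **$m$-to-one** if every block has at most $m$ elements.

For $m=1$ all arms are invertible. The learner then has full information and regret $O(\sqrt{T\log K})$, whatever the size of the alphabet. Jali and Juneja [1] base their distribution learning algorithm on this case and ask what happens when invertibility is relaxed. We answer this for every fixed $m$.

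Let $R_m(n,K,T)$ be the minimax regret of the worst $m$-to-one family of reward functions. Below, $n^{o(1)}$ stands for $\exp\big(C_m(\log n)^{1-1/(10m^2)}\big)$, where $C_m$ depends only on $m$.

- **Bounded pre-images remove all polynomial dependence on $n$ and $K$** (Theorem 4). For every fixed $m$,
$$R_m(n,K,T)\le n^{o(1)}(\log K)^{1/3}\,T^{2/3}.$$
- **The exponent is optimal for every $m\ge2$** (Theorem 1). In particular it does not get worse as $m$ increases.
- **For $m\ge3$ the factor $n^{o(1)}$ cannot be made polylogarithmic** (Theorem 2). This remains so if $T^{2/3}$ is weakened to any $T^{1-\epsilon}$.
- **The best arm can be identified with $n^{o(1)}\Delta^{-3}$ pulls**, up to logarithmic factors, where $\Delta$ is the smallest gap (Theorem 5). The exponent 3 is optimal.

Together with the known bounds recalled next, this determines the minimax regret up to a factor $n^{o(1)}\sqrt{\log K}$. For $m\ge 2$, $n\ge6$ and all $K,T$,
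$$\tfrac1{56}\,\Phi\le R_m(n,K,T)\le n^{o(1)}\sqrt{\log K}\;\Phi,\qquad \Phi=\min\Big\{T^{2/3},\sqrt{\min(n,K)\,T}\Big\}.\tag{1}$$

The main tool is an inequality for edge sums in an arbitrary hypergraph with edges of bounded size (Theorem 3). Implied constants may depend on $m$. They are large, so the results concern growth rates and not small instances.

## 2 Existing Work - Invertible Arms and General Bounds

The model is due to Gupta, Joshi and Yağan [2]. Their C-UCB algorithm pays $O(\log T)$ only for arms that survive a pairwise comparison with the best arm. Jali and Juneja [1] show that splitting each observation evenly over its block and playing greedily can give linear regret. They obtain constant regret for their greedy algorithm RMD when all arms are invertible.

Several general results also apply. Ignoring the correlation gives regret $O(\sqrt{KT})$ [3]. Treating the instance as a linear bandit gives $O(\sqrt{nT\log K})$ [4]. The model is a finite partial monitoring game, and [5] treats the asymptotic regret of a fixed game.

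For the present question these results have two limitations.

1. The worst case bounds are trivial until $T$ reaches order $\min(n,K)$. For $K=n$ and $T=\sqrt n$ they give order $T$, while Theorem 4 gives $T^{2/3+o(1)}$.
2. The instance dependent bounds give no uniform guarantee in terms of the size of the blocks.

**Borrowed ideas**

The passage from an information inequality to a regret bound is known. We use the information ratio argument of Russo and Van Roy [6], and exploration by optimisation [7] in the form given by Foster, Rakhlin, Sekhari and Sridharan [8]. Our contribution is the information inequality itself.

Its proof uses Nash's iteration [9], the link between small set expansion and the number of large eigenvalues [10], and the removal of high leverage points [11]. For differences $f(x)-f(y)$, an analogue of Theorem 3 follows from the distance oracles of Thorup and Zwick [12]. Related structures are the approximate locally decodable codes of [13] and the dictionaries for sparse vectors of [14].

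Theorem 2 starts from the low rank matrices of Barrington, Beigel and Rudich [15] and Grolmusz [16]. It follows Efremenko's constructions of locally decodable codes from matching vectors [17] and from group representations [18]. The quaternion construction that gives real valued blocks of size three is, to our knowledge, new.

## 3 Limits of Bounded Pre-Images - Two counter examples

Both examples use the standard change of measure from [19].

**Lemma 1.** Consider $M\ge2$ arms and distributions $p,q_1,\dots,q_M$. Suppose that for each $j$:

- every arm $k\ne j$ has the same reward law under $p$ and $q_j$;
- the reward laws of arm $j$ under $p$ and under $q_j$, in that order, have KL divergence at most $d$;
- under $q_j$, arm $j$ beats all other arms by at least $\Delta$.

If $Td\le M/4$, every algorithm has regret at least $\Delta T/7$ under some $q_j$.

*Proof.* Some arm $j$ has at most $T/M$ expected pulls under $p$. By the chain rule, the histories under $p$ and $q_j$ have divergence at most $1/4$. By Pinsker's inequality, arm $j$ has at most $T(1/2+1/\sqrt8)\le 6T/7$ expected pulls under $q_j$. □

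### The exponent 2/3

Take states $a,b,y_1,\dots,y_M,z_1,\dots,z_M$. Arm $k$ pays 1 on $\{a,y_k\}$ and 0 on $\{b,z_k\}$. On the $M-1$ pairs $\{y_l,z_l\}$ with $l\neq k$ it pays $1/M,\dots,(M-1)/M$ in some order.

Let $p(a)=p(b)=1/4$ and $p(y_l)=p(z_l)=1/(4M)$, so that every arm has mean $1/2$. Obtain $q_j$ from $p$ by moving mass $\Delta\le1/(4M)$ from $z_j$ to $y_j$. Only arm $j$ is affected, and its mean rises by $\Delta$. With $u=\frac14+\frac1{4M}$, its divergence is
$$u\log\frac{u^2}{u^2-\Delta^2}\le\frac{\Delta^2}{u-\Delta}\le4\Delta^2.\tag{2}$$

**Theorem 1.** *The lower bound in (1) holds for all $m\ge2$, $n\ge6$, $K\ge2$ and $T\ge1$.*

*Proof.* Take $M=\min\{K,\lfloor n/2\rfloor-1,\lfloor2T^{1/3}\rfloor\}$ and $\Delta=\frac14\min\{1/M,\sqrt{M/T}\}$. Pad the instance with copies of an arm and with singleton blocks of probability zero. Lemma 1 gives regret at least $\frac1{28}\min\{T/M,\sqrt{MT}\}$. This is at least $\Phi/56$, because $\min\{K,n/4,T^{1/3}\}\le M\le2T^{1/3}$. □

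### Linear regret with blocks of size three

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $N\ge2$ there are $K=N^N$ three-to-one reward functions, on an alphabet with $\log\log n=O(\sqrt N\log N)$, whose minimax regret is at least $cT$ for all $T\le K/4$.*

Here $\log(nK)=K^{o(1)}$. Taking $T=\lfloor K/4\rfloor$ shows that for $m\geq3$ no bound $R_m=O\big((\log nK)^C\,T^{1-\epsilon}\big)$ holds with constants $C,\epsilon>0$.

*Proof.* **Two low rank matrices.** Index the arms by strings in $[N]^N$, and let $D(k,j)$ be the Hamming distance. Choose a power $Q_2$ of 2 and a power $Q_3$ of 3 in $(\sqrt N,3\sqrt N]$. Put
$$\alpha_{kj}=\mathbb 1[Q_2\text{ divides }D(k,j)],\qquad\beta_{kj}=\mathbb 1[Q_3\text{ divides }D(k,j)].$$
Since $Q_2Q_3>N$, both entries equal 1 exactly when $k=j$.

For a power $Q$ of a prime $\ell$, Lucas' theorem gives
$$\mathbb 1[Q\text{ divides }D]\equiv\sum_{i<Q}(-1)^i\binom Di\pmod\ell.$$
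The matrix $\binom{D(k,j)}i$ is a sum of $\binom Ni$ matrices, each depending on only $i$ letters of $j$. Its rank is therefore at most $N^{2i}$. So $\alpha$ over $\mathbb F_2$ and $\beta$ over $\mathbb F_3$ have rank at most $r=N^{6\sqrt N}$.

**Two matrices of order three.** Represent the quaternion units $e_1,e_2,e_3=e_1e_2$ in $SU(2)$. Let $\zeta\in\mathbb C$ be a primitive cube root of unity, and set
$$W_0=\tfrac12(-1+e_1+e_2+e_3),\qquad W_1=e_2W_0=\tfrac12(-1+e_1-e_2-e_3).$$
Both have trace $-1$, hence eigenvalues $\zeta$ and $\zeta^2$. They do not commute, so, being unitary of size two, they have no common eigenvector.

Fix a unit vector $v$ with $W_0v=\zeta v$. For $U=\zeta^bW_a$ with $a,b\in\{0,1\}$, consider $(1+U+U^2)v$.

- If $b=0$ it vanishes, since $1+W_a+W_a^2=0$.
- If $(a,b)=(0,1)$ it vanishes, since $Uv=\zeta^2v$.
- If $(a,b)=(1,1)$ it is a vector $y\ne0$, since the kernel of $1+U+U^2$ is an eigenline of $W_1$.

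**The alphabet.** Let $G$ be the subgroup of $U(2)^K$ generated by the elements $U_k=(\zeta^{\beta_{kj}}W_{\alpha_{kj}})_j$, each of order three. We bound $n=|G|$.

Let $\mathcal A$ be the row space of $\alpha$ over $\mathbb F_2$, and let $\mathcal A'$ be the span of the coordinatewise products of two of its members. Consider the tuples
$$\big((-1)^{z_j}e_1^{a_j}e_2^{a'_j}\big)_j,\qquad a,a'\in\mathcal A,\ z\in\mathcal A',$$
with exponents in $\{0,1\}$. They form a group, by the identity
$$e_1^ae_2^{a'}e_1^be_2^{b'}=(-1)^{ab+a'b+a'b'}e_1^{a\oplus b}e_2^{a'\oplus b'}.$$
Conjugation by $W_0$ permutes $e_1,e_2,e_3$ cyclically, so $(W_0)_j$ normalises this group. Adjoin $(W_0)_j$ and the central elements $(\zeta^{\beta_{kj}})_j$. The resulting group contains $G$. Hence $n\le3^{r+1}2^{2r+r^2}$, as required. Also, each coordinate takes at most 72 values on $G$.

**The arms.** Let $\mathcal B_k$ consist of the cosets $B=\{x,xU_k,xU_k^2\}$. Define $f_j(x)=\mathrm{Re}\langle x_jv,y\rangle/|y|\in[-1,1]$. For $B\in\mathcal B_k$, the three cases above give
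$$f_j(B)=0\quad(j\ne k),\qquad f_k(B)=\mathrm{Re}\langle x_ky,y\rangle/|y|.$$
In particular $f_j(G)=0$. At least $n/72$ elements have $x_k=1$, so $\sum_{B\in\mathcal B_k}f_k(B)^2\ge n|y|^2/216$.

Let arm $k$ pay $\frac12+\frac18f_k(B)$ on $B$, perturbed by at most $\epsilon$ so that distinct blocks pay distinct amounts. Let $p$ be uniform and $q_j=(1+f_j/2)/n$.

Under $q_j$, each arm $k\ne j$ has the same law as under $p$, with mean at most $\frac12+\epsilon$. Arm $j$ has mean at least
$$\frac12+\frac1{16n}\sum_{B\in\mathcal B_j}f_j(B)^2-\epsilon\ge\frac12+\frac{|y|^2}{3456}-\epsilon.$$
Its divergence is at most $\log 2$, because $p\le2q_j$. Take $\epsilon$ small and apply Lemma 1 with $d=1$. □

## 4 A Local Averaging Inequality for Hypergraphs

In the last example, $f_j$ is large on blocks of arm $j$ and invisible to every other arm. The next theorem limits how many arms can hide from each other in this way. It bounds the sum over a block by at most $m$ averages, taken from a fixed list with one average per state.

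**Theorem 3.** *Let $\mathcal H$ be a nonempty family of nonempty subsets of $[n]$, each of size at most $m$. There are probability distributions $\lambda_1,\dots,\lambda_n$ on $\mathcal H$ such that, for every $f:[n]\to\mathbb R$ and every $B\in\mathcal H$,*
$$|f(B)|\le\Gamma\sum_{x\in B}\mathbb E_{B'\sim\lambda_x}|f(B')|+n^{-m}\|f\|_\infty,\tag{3}$$
*where $\Gamma=\exp\big(C_m(\log n)^{1-1/(10m^2)}\big)$.*

The proof first splits $\mathcal H$ into expanding pieces. It then builds a short product of projections that almost annihilates every function $B\mapsto f(B)$. Expanding this product gives (3).

### Notation

Note that $|\mathcal H|\le n^m$. For bounded $n$ we can take each $\lambda_x$ uniform, so assume that $n$ is large in terms of $m$. Set
$$L=\log n,\qquad\gamma=L^{-1/(10m^2)},\qquad R=\lceil\gamma^{-m-1}\rceil,\qquad\theta=e^{-\sqrt L}.$$
Then $\gamma\le1/4$ and $e^R\le1/\theta$.

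Fix a nonempty subfamily $\Omega\subseteq\mathcal H$ with the uniform probability measure. Write $\|\cdot\|$ for its $L^2$ norm and $H$ for entropy. For $C\subseteq\Omega$, let $\|\cdot\|_{r,C}$ be the norm of $L^r(C)$ under the uniform probability on $C$.

List each $B$ as $x_1(B),\dots,x_m(B)$, with repetitions only after position $|B|$. The letters $S,Z,U$ denote nonempty subsets of $[m]$. Given partitions $\mathcal P_S$ of $\Omega$, we call their parts *$S$-cells*, and we write $P_S$ for the matrix that averages over $S$-cells.

### Expanding partitions

**Lemma 2.** There are partitions $\mathcal P_S$ with the following properties.

(a) $x_i$ is constant on $\{i\}$-cells, and $\mathcal P_S$ refines $\mathcal P_U$ whenever $S\subseteq U$.

(b) $\sum_i\big(H(\mathcal P_{\{i\}})-H(x_i)\big)\le H_0$, where $H_0=4m^22^m\gamma L$.

(c) With $\Lambda=30/\gamma^2$, for all $S,Z$ and all $\phi\ge0$,
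$$\|P_SP_Z\phi\|\le\Lambda\,\|P_{S\cup Z}\phi\|^\gamma\,\|\phi\|^{1-\gamma}.$$

*Proof.* Among all systems satisfying (a), choose one that minimises
$$\sum_iH(\mathcal P_{\{i\}})-4m\gamma\sum_{|S|\ge2}H(\mathcal P_S).$$
One competitor uses the level sets of $x_i$ for singletons and the trivial partition otherwise. All entropies are at most $mL$, so comparing with it gives (b).

Part (c) is immediate if $U=S\cup Z$ is a singleton. Otherwise fix a $U$-cell $C$. Let $E\subseteq C$ be a union of $S$-cells and $F\subseteq C$ a union of $Z$-cells, with $G=E\cap F\ne\emptyset$. Let $a,b,z$ be the fractions of $C$ occupied by $E,F,G$.

Refine $\mathcal P_{S'}$ by $\{G,\Omega\setminus G\}$ for every $S'\subseteq U$. This preserves (a) and lowers no entropy. It raises $H(\mathcal P_U)$ by at least $\frac{|G|}{|\Omega|}\log\frac1z$. For $i\in S$ it raises $H(\mathcal P_{\{i\}})$ by
$$H(\mathbb 1_G\mid\mathcal P_{\{i\}})\le H(\mathbb 1_G\mid\mathbb 1_E)\le\frac{|G|}{|\Omega|}\log\frac{ea}z.$$
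The same holds for $i\in Z$ with $b$ in place of $a$. Minimality gives $4\gamma\log\frac1z\le\log\frac{e^2ab}{z^2}$. Since $\frac12+\gamma\le\frac1{2-4\gamma}\le1$, we get
$$z\le e^2(ab)^{1/2+\gamma}.\tag{4}$$

For $\psi\ge0$ put $\mathcal N(\psi)=\int_0^\infty\mathbb P_C(\psi>s)^{1/2+\gamma}ds$. Bound the probability by $\min\{\|\psi\|_{1,C}/s,\ \|\psi\|_{2,C}^2/s^2\}$, and split the integral where the two bounds agree. This gives
$$\mathcal N(\psi)\le\tfrac2\gamma\|\psi\|_{1,C}^{2\gamma}\|\psi\|_{2,C}^{1-2\gamma}\le\tfrac2\gamma\|\psi\|_{1,C}^{\gamma}\|\psi\|_{2,C}^{1-\gamma}.$$
Now take $\psi=P_SP_Z\phi$, and integrate (4) over the superlevel sets of $\psi$ and $P_Z\phi$:
$$\|\psi\|_{2,C}^2=\mathbb E_C[\psi\,P_Z\phi]\le e^2\mathcal N(\psi)\mathcal N(P_Z\phi)\le\Lambda\|\psi\|_{2,C}\|\phi\|_{1,C}^\gamma\|\phi\|_{2,C}^{1-\gamma}.$$
Cancel $\|\psi\|_{2,C}$, square, and average over $C$ using Hölder's inequality. □

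Fix these partitions. A *word* is a product $P_{S_1}\cdots P_{S_t}$, and its *support* is $S_1\cup\dots\cup S_t$. Every word is a stochastic matrix.

**Lemma 3.** Consider a product of $R$ words, each with support $U$. On every $U$-cell $C$ it has norm at most $e^R$, both from $L^1(C)$ to $L^2(C)$ and from $L^2(C)$ to $L^\infty(C)$.

*Proof.* Let $\mathsf W=P_{S_1}\cdots P_{S_t}$ have support $U$, and let $\phi\ge0$ with $\|\phi\|=1$. Put $U_i=S_1\cup\dots\cup S_i$ and
$$y_i=\|P_{U_i}P_{S_{i+1}}\cdots P_{S_t}\phi\|\le1.$$
If $U_{i+1}=U_i$ then $y_i=y_{i+1}$. Otherwise $y_i\le\Lambda y_{i+1}^\gamma$ by Lemma 2, and this case occurs fewer than $m$ times. By homogeneity, every $\phi\geq0$ satisfies
$$\|\mathsf W\phi\|\le\Lambda^2\|P_U\phi\|^{\gamma^m}\|\phi\|^{1-\gamma^m}.$$

Now let $\phi\geq0$ be supported on $C$, and put $u=\log(\|\phi\|_{2,C}/\|\phi\|_{1,C})\le mL$. Applying $\mathsf W$ preserves $\|\phi\|_{1,C}$ and replaces $u$ by at most $2\log\Lambda+(1-\gamma^m)u$. After $R$ words,
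$$u\le2\gamma^{-m}\log\Lambda+e^{-1/\gamma}mL\le R.$$
This proves the first bound. The second follows by taking adjoints. □

### Dominated contractions

Call a matrix $A$ an *$(S,\rho)$-operator* if it is an $L^2$ contraction and $|A|\le\rho P_S$ entrywise. Such a matrix is block diagonal over the $S$-cells. The bound in the next lemma does not depend on the length of the product.

**Lemma 4.** Let $\rho\ge e^R$, and let $A_i$ be an $(S_i,\rho)$-operator for $i\le t$. Put $U=\bigcup_iS_i$. Then there is a word $\mathsf W$ with support $U$ such that, entrywise,
$$|A_1\cdots A_t|\le\rho^{(5R)^{|U|}-1}\,\mathsf W.$$

*Proof.* Induct on $|U|$, starting from the empty product. Put $a=(5R)^{|U|-1}$.

Reading from the left, cut the product into shortest segments whose sets have union $U$. What remains at the end has a smaller union, so it is bounded by $\rho^{a-1}$ times a word. Each segment is a product with a smaller union followed by one factor. It is therefore bounded by $\rho^a$ times a word with support $U$.

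If there are at most $2R$ segments, multiply these bounds. Otherwise work on a $U$-cell $C$. By Lemma 3, the first $R$ segments map $L^2(C)$ to $L^\infty(C)$ with norm at most $\rho^{Ra+1}$. The last $R$ map $L^1(C)$ to $L^2(C)$ with the same bound. Those in between are $L^2$ contractions. So the product of all segments is bounded entrywise by $\rho^{2Ra+2}P_U$.

In both cases the total exponent is at most $2Ra+a+1\le5Ra-1$. □

**Lemma 5.** Let $\rho\ge1/\theta$. If $A$ is an $(S,\rho)$-operator and $A'$ is a $(Z,\rho)$-operator, then on each $(S\cup Z)$-cell at most $\rho^{8R}$ singular values of $AA'$ are $\theta$ or larger.

*Proof.* By Lemma 3, entrywise,
$$\big|(AA'A'^*A^*)^R\big|\le\rho^{4R}(P_SP_ZP_ZP_S)^R\le\rho^{4R+2}P_{S\cup Z}.$$
The trace on a cell is thus at most $\rho^{4R+2}$. Each singular value that is at least $\theta$ contributes at least $\rho^{-2R}$ to it. □

### Elimination

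Write $h_f$ for the function $B\mapsto f(B)$ on $\Omega$.

**Lemma 6.** There are $\tau=O(\sqrt L)$ and $\rho\ge1/\theta$ with $\log\rho=O(R^m\sqrt L)$, and matrices $A_s,D_s$ for $s\le\tau$, such that:

- each $A_s$ is an $(S_s,\rho)$-operator for some $S_s$;
- each $D_s$ is a diagonal 0/1 matrix, and at most a fraction $2^m\theta$ of its diagonal is zero;
- $Q=(\mathrm{Id}-A_\tau)D_\tau\cdots(\mathrm{Id}-A_1)D_1$ satisfies $\|Qh_f\|_\infty\le n^{-m}\|f\|_\infty$ for every $f$.

*Proof.* A *$Z$-bundle of rank $r$* is a direct sum, over the $Z$-cells $C$, of subspaces of $\mathbb R^C$ of dimension at most $r$. Put $\rho_\ell=\theta^{-3(10R)^{\ell-1}}$ and $\rho=\rho_m$.

We maintain, for every $Z$, a $Z$-bundle $W_Z$ of rank $\theta^3\rho_{|Z|}$ that does not depend on $f$. We also maintain a decomposition of the current image of $h_f$ as $\sum_Zh_Z$ with $h_Z\in W_Z$.

Initially $h_{\{i\}}(B)=\mathbb 1[|B|\ge i]\,f(x_i(B))$. This lies in the rank one bundle spanned on each $\{i\}$-cell by $\mathbb 1[|B|\ge i]$. All other bundles are zero.

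A *sweep* performs the following step once for each $S$, in order of nondecreasing size. We make $\lceil4m\sqrt L\rceil$ sweeps, so the number of steps is $\tau=O(\sqrt L)$.

**The matrices of the step at $S$.** Let $\Pi_Z$ be the orthogonal projection onto $W_Z$. Its trace on a $Z$-cell $C$ is at most $\theta^3\rho_{|Z|}$. So at most a fraction $\theta$ of the points $B\in C$ satisfy
$$\Pi_Z(B,B)>\theta^2\rho_{|Z|}/|C|.$$
Let $D$ be zero at all such points, for all $Z$, and one elsewhere.

Let $\Pi'_Z$ project onto the eigenspaces of $D\Pi_ZD$ with eigenvalue at least $\theta^2$. Its range lies in $DW_Z$, and $0\preceq\Pi_Z'\preceq\theta^{-2}D\Pi_ZD$. Hence its diagonal entries on $C$, and so all its entries on $C$, are at most $\rho_{|Z|}/|C|$ in absolute value. Thus $\Pi'_Z$ is a $(Z,\rho_{|Z|})$-operator. The matrix $(\mathrm{Id}-\Pi_Z')D\Pi_Z$ has norm at most $\theta$, so
$$\|(\mathrm{Id}-\Pi_Z')Dh\|\le\theta\|h\|\qquad\text{for }h\in W_Z.\tag{5}$$
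The step applies $(\mathrm{Id}-A)D$ with $A=\Pi'_S$.

**The new decomposition.** We distribute each term $(\mathrm{Id}-A)Dh_Z$ as follows.

(i) If $Z=S$, it stays with $S$. By (5) its norm is at most $\theta\|h_S\|$.

(ii) If $Z\supsetneq S$, it stays with $Z$.

(iii) If $Z\subsetneq S$, then $Dh_Z$ stays with $Z$ and $-ADh_Z$ goes to $S$.

(iv) If $Z$ and $S$ are incomparable, let $Y_Z$ be spanned by the left singular vectors of $A\Pi_Z'$ with singular value at least $\theta$. It lies in the range of $A$. By Lemma 5 it is an $(S\cup Z)$-bundle of rank $\rho_{|S\cup Z|-1}^{8R}$. Write $ADh_Z=y+y'$, where $y$ is the orthogonal projection onto $Y_Z$. Then $y'$ is in the range of $A$. By (5) and the choice of $Y_Z$, we have $\|y'\|\le2\theta\|h_Z\|$. The part $Dh_Z$ stays with $Z$, the part $-y$ goes to $S\cup Z$, and $-y'$ goes to $S$.

**The new bundles.** For $U\supsetneq S$, replace $W_U$ by the sum of $(\mathrm{Id}-A)DW_U$ and those $Y_Z$ with $S\cup Z=U$. Replace every other $W_U$ by $DW_U$. These spaces contain the new components, because the range of $A$ lies in $DW_S$.

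For $U\supsetneq S$ the matrix $(\mathrm{Id}-A)D$ is block diagonal over the $U$-cells. So only the spaces $Y_Z$ can raise a rank. Singleton bundles keep rank one. For $|U|=\ell\ge2$ the rank never exceeds
$$\tau2^m\rho_{\ell-1}^{8R}\le\theta^3\rho_{\ell-1}^{10R}=\theta^3\rho_\ell,$$
as required.

**The effect of a sweep.** Let $M=\sum_Z\|h_Z\|$ at the start of a sweep. A step at most triples this sum, so it stays at most $M'=3^{2^m}M$ during the sweep.

Let $E_k$ be the total norm of the first $k$ components just after step $k$, with $E_0=0$. The step at $S$ changes an earlier component only by multiplying it by $D$, since all other changes concern $S$ or strictly larger sets. The new component at $S$ has norm at most
$$\sum_{Z\subsetneq S}\|h_Z\|+2\theta M',$$
and every $Z\subsetneq S$ is earlier than $S$. Therefore $E_k\le2E_{k-1}+2\theta M'$. At the end of the sweep the total norm is at most $2\cdot6^{2^m}\theta M\le\sqrt\theta\,M$.

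After all sweeps, $\|Qh_f\|\le n^{-2m}\,m\|f\|_\infty$. Since $\|\cdot\|_\infty\le n^{m/2}\|\cdot\|$ on $\Omega$, the lemma follows. □

### Proof of Theorem 3

Expand $Q$ as $D_\tau\cdots D_1$ plus $2^\tau-1$ signed products that each contain some $A_s$. In each such product, absorb the factors $D_s$ into neighbouring factors $A_s$, which remain $(S_s,\rho)$-operators. By Lemma 4 the product is bounded entrywise by $\rho^{(5R)^m}$ times a word.

Suppose that no $D_s$ vanishes at $B$. Then
$$|f(B)|\le n^{-m}\|f\|_\infty+\rho^{(5R)^m}\sum_{\mathsf W}(\mathsf W|h_f|)(B),\tag{6}$$
where the sum runs over a fixed list of fewer than $2^\tau$ words.

Let $r_i(B)\ge1$ be the size of $\{B'\in\Omega:x_i(B')=x_i(B)\}$ divided by the size of the $\{i\}$-cell of $B$. Lemma 2(b) says that $\mathbb E\sum_i\log r_i\le H_0$. So on three quarters of $\Omega$, all $r_i$ are at most $e^{4H_0}$.

For each word in (6), fix an index $i$ in its first set, so that $\mathsf W=P_{\{i\}}\mathsf W$. Define a distribution $\lambda_{x,\mathsf W}$ by picking $B'$ uniformly subject to $x_i(B')=x$ and then taking one step of the Markov chain $\mathsf W$. If there is no such $B'$, define it arbitrarily. Then
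$$(\mathsf W|h_f|)(B)\le r_i(B)\,\mathbb E_{\lambda_{x_i(B),\mathsf W}}|h_f|.$$

Let $\lambda_x$ be the average of $\lambda_{x,\mathsf W}$ over the list. We obtain (3) on a fraction at least $\frac34-\tau2^m\theta\ge\frac12$ of $\Omega$, and this part of $\Omega$ does not depend on $f$. The factor in place of $\Gamma$ is $2^\tau\rho^{(5R)^m}e^{4H_0}$. Its logarithm is
$$O(R^{2m}\sqrt L+\gamma L)=O(\gamma L),$$
because $2m(m+1)+1\le5m^2$.

Finally, start from $\Omega=\mathcal H$ and repeat the construction on the sets not yet covered. This ends after $O(L)$ rounds. Averaging the distributions from these rounds costs a further factor $O(L)$. □

## 5 An Algorithm for the $m$-to-one Setup

We use the algorithm of [8], specialised to this model. It keeps a probability vector $w$ on the arms. In each round it chooses a positive sampling distribution $\pi$ and real scores $\phi_j(k,B)$. The score $\phi_j(k,B)$ is credited to arm $j$ when a pull of arm $k$ reveals block $B$. Both are chosen to make the following quantity small for every arm $j$ and state $x$:
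$$F_w(\pi,\phi;j,x)=\sum_k\pi_k\Big[g_j(x)-g_k(x)+\frac1\eta\Big(\sum_iw_i\,e^{\phi_i(k,B_k(x))-\phi_j(k,B_k(x))}-1\Big)\Big].$$

This function is jointly convex in the variables $\pi_k$ and $\pi_k\phi_j(k,B)$. Each round is thus a convex program of size polynomial in $n$ and $K$. The objects of Section 4 are needed only in the analysis.

**Algorithm 1** Exploration by optimisation

1. **Input:** functions $g_1,\dots,g_K$, horizon $T$, learning rate $\eta$.
2. **Initialize:** $w_1$ uniform.
3. **For** $t=1,\dots,T$:
   - Choose $(\pi_t,\phi_t)$ with $\max_{j,x}F_{w_t}$ within $\sqrt\eta$ of its infimum.
   - Pull $k_t\sim\pi_t$ and observe the block $B_t$.
   - Set $w_{t+1,j}\propto w_{t,j}\exp\phi_{t,j}(k_t,B_t)$.

## 6 Analysis of Algorithm 1

For distributions $q,p$ on $[n]$, the squared Hellinger distance seen by arm $k$ is
$$d_k(q,p)=\sum_{B\in\mathcal B_k}\Big(\sqrt{q(B)}-\sqrt{p(B)}\Big)^2.$$

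**Lemma 7 (information inequality).** There is $\kappa\ge1$, with $\kappa=O(\Gamma\log^2n)$, such that the following holds in every $m$-to-one instance. For any distribution $\pi$ on the arms and any distributions $p,q_1,\dots,q_K$ on $[n]$,
$$\sum_j\pi_j\big(\mu_j(q_j)-\mu_j(p)\big)\le\kappa\,I^{1/3},\qquad I=\sum_{j,k}\pi_j\pi_k\,d_k(q_j,p).\tag{7}$$

*Proof.* **Step 1: a common envelope.** Put $\nu(x)=\sum_k\pi_kp(B_k(x))$. Then $p\le\nu$ and $\nu([n])\le m$. Let $\tilde q_j=\min(q_j,4\nu)$ and $f_j=\tilde q_j-p$, so that $|f_j|\le4\nu$.

Suppose $q_j(x)>4\nu(x)$. By Markov's inequality, arms $k$ of total weight at least $1/2$ have $p(B_k(x))\le2\nu(x)$. For these arms $q_j(B_k(x))>2p(B_k(x))$. A block $B\in\mathcal B_k$ with $q_j(B)>2p(B)$ contributes at least $q_j(B)/12$ to $d_k(q_j,p)$. Summing over all such $x$ gives
$$\sum_j\pi_j\|q_j-\tilde q_j\|_1\le24I.\tag{8}$$

Since $\sqrt{\tilde q_j(B)}+\sqrt{p(B)}\le3\sqrt{\nu(B)}$, we also have
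$$f_j(B)^2\le18\,\nu(B)\Big[\big(\sqrt{q_j(B)}-\sqrt{p(B)}\big)^2+q_j(B)-\tilde q_j(B)\Big].$$
Ignore blocks with $\nu(B)=0$, on which every $f_j$ vanishes. Define
$$\sigma(B)^2=\sum_j\pi_jf_j(B)^2,\qquad V=\sum_k\pi_k\sum_{B\in\mathcal B_k}\frac{\sigma(B)^2}{\nu(B)},\qquad\Sigma=\sum_j\pi_j\sum_{B\in\mathcal B_j}|f_j(B)|.$$
By (8), $V\le450I$, and the left side of (7) is at most $\Sigma+24I$. As $I\le2$, it suffices to prove $\Sigma=O(\Gamma\xi\log^2n)$, where $\xi=V^{1/3}$.

**Step 2: negligible cases.** Let $a(B)=\pi\{k:B\in\mathcal B_k\}$. By Cauchy–Schwarz, a set $B$ contributes at most $\sqrt{a(B)}\,\sigma(B)$ to $\Sigma$. There are at most $n^m$ distinct blocks, so a second use of Cauchy–Schwarz gives $\Sigma\le\sqrt{mn^mV}$. This suffices if $\xi\le n^{-m}$.

Assume $\xi>n^{-m}$. Blocks with $\sigma(B)\le\xi n^{-m}$ contribute at most $\xi$ in total. All others satisfy $n^{-2m}<\sigma(B)\le4\nu(B)\le4m$. They fall into $O(\log^2n)$ dyadic classes
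$$\mathcal C=\{B:\ s/2<\nu(B)\le s,\quad\sigma/2<\sigma(B)\le\sigma\}.$$
It remains to show that each class contributes $O(\Gamma\xi)$.

**Step 3: one class.** Let $b=\sum_j\pi_j|\mathcal B_j\cap\mathcal C|$. From $\nu([n])\le m$ and the definition of $V$,
$$bs\le2m,\qquad b\sigma^2\le4sV.\tag{9}$$
Let $Y=\{x:\xi s\le\nu(x)\le s\}$. Then $|Y|\le m/(\xi s)$ and $\|f_j\mathbb 1_Y\|_\infty\le4s$. Moreover, $|f_j(B)-f_j(B\cap Y)|\le4m\xi s$ for every $B\in\mathcal C$.

Apply Theorem 3 to the nonempty sets $B\cap Y$ with $B\in\mathcal C$, and to the functions $f_j\mathbb 1_Y$. (If there are no such sets, the class contributes at most $4m\xi bs=O(\xi)$.) Lift each $\lambda_x$ to $\mathcal C$ by choosing one block $B$ for each set $B\cap Y$. Put $u_x(j)=\mathbb E_{B\sim\lambda_x}|f_j(B)|$. Since $n^{-m}<\xi$,
$$|f_j(B)|\le O(\Gamma\xi s)+\Gamma\sum_{x\in B\cap Y}u_x(j)\qquad\text{for all }j\text{ and all }B\in\mathcal C.$$

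By (9), the first term contributes $O(\Gamma\xi)$ to $\Sigma$. For the second, note that $\lambda_x$ does not depend on $j$. Jensen's inequality therefore gives $\sum_j\pi_ju_x(j)^2\le\sigma^2$. The blocks of one arm are disjoint, so Cauchy–Schwarz and (9) give
$$\sum_j\pi_j\sum_{B\in\mathcal B_j\cap\mathcal C}\ \sum_{x\in B\cap Y}u_x(j)\le\sqrt{mb}\,\sqrt{|Y|\sigma^2}\le2m\sqrt{V/\xi}=2m\xi.\qquad\square$$

The next lemma and the deduction of Theorem 4 follow [8]. We include the short proofs.

**Lemma 8.** For every positive probability vector $w$, $\ \inf_{\pi,\phi}\max_{j,x}F_w\le\kappa^{3/2}\sqrt\eta$.

*Proof.* By convexity and the minimax theorem, it suffices to bound $\inf_{\pi,\phi}\mathbb EF_w(\pi,\phi;J,X)$ for every joint law of $(J,X)$. This infimum is concave in the law and bounded below, so we may assume that the law has full support.

Let $\pi$ be the law of $J$, $p$ the law of $X$, and $q_j$ the law of $X$ given $J=j$. Use $\pi$ as the sampling distribution. The reward terms of $F_w$ then average to the left side of (7).

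Put $\pi(j\mid B)=\pi_jq_j(B)/p(B)$ and $\phi_j(k,B)=\frac12\log\big(\pi(j\mid B)/w_j\big)$. Given $B_k(X)=B$, the sum over $i$ in $F_w$ has mean $c(B)^2$, where $c(B)=\sum_j\sqrt{w_j\pi(j\mid B)}\le1$. By Cauchy–Schwarz,
$$\sum_{B\in\mathcal B_k}p(B)c(B)^2\le\sum_j\sqrt{w_j\pi_j}\,\Big(1-\tfrac12d_k(q_j,p)\Big)\le1-\tfrac14\sum_j\pi_jd_k(q_j,p).$$
Hence $\mathbb EF_w\le\kappa I^{1/3}-I/(4\eta)\le\kappa^{3/2}\sqrt\eta$. □

**Theorem 4.** *Let $\delta\in(0,1]$, and run Algorithm 1 with $\eta=\kappa^{-1}\big(\log(K/\delta)/T\big)^{2/3}$. In every $m$-to-one instance, with probability at least $1-\delta$,*
$$\sum_{t\le T}\sum_k\pi_{t,k}\Delta_k\le3\kappa\,\big(\log(K/\delta)\big)^{1/3}\,T^{2/3}.\tag{10}$$
*With the choice $\delta=1$, the expected regret is at most $3\kappa(\log K)^{1/3}T^{2/3}$. Here $\kappa=n^{o(1)}$ depends only on $n$ and $m$.*

*Proof.* Let $Z_t=w_{t,k^*}/w_{t+1,k^*}$, and let $\bar Z_t$ be its conditional mean given the past. Then $\prod_tZ_t\ge1/K$. By the update rule, $Z_t$ is the sum over $i$ in $F_{w_t}$, evaluated at $j=k^*$, $k=k_t$ and $x=X_t$.

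Average $F_{w_t}(\pi_t,\phi_t;k^*,x)$ over $x\sim p$. Lemma 8 and $\log z\le z-1$ give
$$\sum_k\pi_{t,k}\Delta_k\le2\kappa^{3/2}\sqrt\eta-\eta^{-1}\log\bar Z_t.$$
The product $\prod_tZ_t/\bar Z_t$ has mean one. By Markov's inequality, $-\sum_t\log\bar Z_t\le\log(K/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, its mean is at most $\log K$. Sum over $t$ and substitute $\eta$. □

Taking the best of Theorem 4, [3] and [4] gives the upper bound in (1).

### 6.1 A distribution centric version

RMD plays the best arm for an estimate of $p$. Thompson sampling plays the best arm for a posterior sample of $p$. For every prior, it has Bayesian regret at most $\kappa(\log K)^{1/3}T^{2/3}$ with $m$-to-one arms.

To see this, follow [6]. In round $t$, apply Lemma 7 with $\pi$ the posterior law of $k^*$, with the posterior mean of $p$ as the reference distribution, and with $q_j$ the posterior mean given $k^*=j$. The left side of (7) is the conditional regret of the round. The squared Hellinger distance is at most the KL divergence, so $I_t$ is at most the information gained about $k^*$ in that round. Thus $\mathbb E\sum_tI_t\le\log K$, and Jensen's inequality gives the claim.

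## 7 A $(0,\delta)$-PAC Algorithm for $m$-to-one Arms

Assume that the best arm is unique, and put $\Delta=\min_{k\ne k^*}\Delta_k$. The learner does not know $\Delta$.

### 7.1 Algorithm

Removing an arm leaves an $m$-to-one instance. A candidate can therefore be certified by checking that Algorithm 1 earns noticeably less without it.

**Algorithm 2** Certification by removal

**For** $i=1,2,\dots$:

1. Set $\epsilon_i=2^{-i}$, $\delta_i=\delta/(8i^2)$ and $T_i=\lceil27\kappa^3\epsilon_i^{-3}\log(K/\delta_i)\rceil$.
2. Run Algorithm 1, tuned for $(T_i,\delta_i)$, on all arms. Let $\hat\mu$ be its average reward, and let $\hat k$ maximise $\sum_t\pi_{t,k}$.
3. Run it again without arm $\hat k$. Let $\hat\mu'$ be its average reward.
4. If $\hat\mu-\hat\mu'>3\epsilon_i$, **return** $\hat k$.

### 7.2 Analysis

**Theorem 5.** *With probability at least $1-\delta$, Algorithm 2 returns $k^*$ after*
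$$O\Big(\frac{\kappa^3}{\Delta^3}\log\frac{K\log(12/\Delta)}\delta\Big)$$
*pulls. Conversely, for every $M\ge8$ there are $M$ two-to-one arms on $2M+2$ states, and a family of distributions with gap $\Delta=1/(4M)$, on which success probability $3/4$ requires at least $\Delta^{-3}/64$ pulls.*

*Proof.* **Part (A) - Correctness.** In stage $i$, the right side of (10) is at most $\epsilon_iT_i$. By the Azuma–Hoeffding inequality, the average reward of a run is within $\epsilon_i$ of the average of its conditional means, except with probability $\delta_i$. Since $4\sum_i\delta_i\le\delta$, we may assume that both bounds hold for all runs.

Put $\mu^*=\mu_{k^*}(p)$ and $\mu'=\max_{k\ne\hat k}\mu_k(p)$. Then $\hat\mu-\mu^*$ and $\hat\mu'-\mu'$ both lie in $[-2\epsilon_i,\epsilon_i]$. If $\hat k\ne k^*$, then $\mu'=\mu^*$ and the algorithm does not stop.

**Part (B) - Number of pulls.** Suppose $\epsilon_i<\Delta/6$. By (10), $k^*$ receives more than $5/6$ of the sampling weight in the first run, so $\hat k=k^*$. Then $\hat\mu-\hat\mu'\ge\Delta-3\epsilon_i>3\epsilon_i$, and the algorithm stops. The last stage thus has $\epsilon_i\ge\Delta/12$. Summing the $T_i$ gives the bound.

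**Part (C) - Lower bound.** Take the first example of Section 3 with $\Delta=1/(4M)$. Suppose that under each $q_j$ an algorithm returns $j$ within $T$ pulls with probability at least $3/4$. Truncate it at $T$ pulls.

Under $p$, some arm $j$ has at most $2T/M$ expected pulls and is returned with probability at most $2/M$. By (2) and Pinsker's inequality,
$$\frac34\le\frac2M+\sqrt{\frac{4\Delta^2T}M}.$$
Hence $T\ge M/(16\Delta^2)=\Delta^{-3}/64$. □

No two states of this example are merged by the preprocessing of [1]. So the bound $O\big(\Delta^{-2}\log(K/\delta\Delta)\big)$ stated in [1, Theorem 5] cannot hold with a constant that is subpolynomial in $n$ and $K$. For every fixed $m\ge2$, the best power of $1/\Delta$ attainable with such a constant is 3.

## References

[1] N. Jali, I. Juneja. "Distribution Centric Approach to Correlated Multi-Armed Bandits." EE737 project report, 2020.

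[2] S. Gupta, G. Joshi, O. Yağan. "Correlated Multi-Armed Bandits with a Latent Random Source." ICASSP 2020. arXiv:1808.05904.

[3] J.-Y. Audibert, S. Bubeck. "Minimax Policies for Adversarial and Stochastic Bandits." COLT 2009.

[4] S. Bubeck, N. Cesa-Bianchi, S. Kakade. "Towards Minimax Policies for Online Linear Optimization with Bandit Feedback." COLT 2012.

[5] J. Komiyama, J. Honda, H. Nakagawa. "Regret Lower Bound and Optimal Algorithm in Finite Stochastic Partial Monitoring." NeurIPS 2015.

[6] D. Russo, B. Van Roy. "An Information-Theoretic Analysis of Thompson Sampling." JMLR, 2016.

[7] T. Lattimore, C. Szepesvári. "Exploration by Optimisation in Partial Monitoring." COLT 2020. arXiv:1907.05772.

[8] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. "On the Complexity of Adversarial Decision Making." NeurIPS 2022. arXiv:2206.13063.

[9] J. Nash. "Continuity of Solutions of Parabolic and Elliptic Equations." American Journal of Mathematics, 1958.

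[10] S. Arora, B. Barak, D. Steurer. "Subexponential Algorithms for Unique Games and Related Problems." FOCS 2010.

[11] J. Dunagan, S. Vempala. "Optimal Outlier Removal in High-Dimensional Spaces." STOC 2001.

[12] M. Thorup, U. Zwick. "Approximate Distance Oracles." Journal of the ACM, 2005.

[13] J. Briët, Z. Dvir, G. Hu, S. Saraf. "Lower Bounds for Approximate LDCs." ICALP 2014. arXiv:1402.6952.

[14] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. "Feature Adaptation for Sparse Linear Regression." NeurIPS 2023.

[15] D. Barrington, R. Beigel, S. Rudich. "Representing Boolean Functions as Polynomials Modulo Composite Numbers." Computational Complexity, 1994.

[16] V. Grolmusz. "Superpolynomial Size Set-Systems with Restricted Intersections mod 6 and Explicit Ramsey Graphs." Combinatorica, 2000.

[17] K. Efremenko. "3-Query Locally Decodable Codes of Subexponential Length." STOC 2009.

[18] K. Efremenko. "From Irreducible Representations to Locally Decodable Codes." STOC 2012.

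[19] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. "The Nonstochastic Multiarmed Bandit Problem." SIAM Journal on Computing, 2002.
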